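\documentclass{elsart}
\usepackage{amsmath}
\usepackage{amssymb}
\begin{document}
\begin{frontmatter}

\title{Oscillating retrieval at the optimal performance of the three-state layered neural network with low activity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The stability of the best retrieval states of the diluted three-state layered Hebbian network is determined at zero temperature and with a constant threshold. Three results are proved for sufficiently low pattern activity and any connectivity. The storage capacity, optimized over the threshold, is reached at a $1{:}1$ resonance, where a line of oscillatory instability ends. Next to this point there is an open set of loads and thresholds in which no stationary retrieval state is stable, yet the pattern is retrieved with an oscillating overlap; stationary retrieval is restored by storing more patterns. The state of maximum information content is a weakly damped focus, and its information increases strictly with dilution. For sufficiently strong dilution, oscillating retrieval is shown to occur at every activity $a\le0.03$.
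\end{abstract}
\end{frontmatter}

\section{Introduction}

The performance of a Hebbian network is usually read from a phase diagram of stationary states. In layered feed-forward networks \cite{DKM,BSV} and in extremely diluted asymmetric ones \cite{Ye,BSVZ}, these states are the fixed points of exact recursion relations. Theumann and Erichsen \cite{TE} studied a three-state layered network with finite connectivity $c$, which joins the two cases. For pattern activity $a=0.5$ they located the optimal performance numerically and observed that the maximum information content grows with dilution. They also met instabilities of the retrieval state, whose significance they left open.

Low activity has been examined mainly through the size of the capacity. Mean-field estimates for binary units give a critical load close to $1/(2a|\ln a|)$, an optimal threshold that tends slowly to one, and half a nat of information per synapse \cite{TF,Ts,Gr}. The same order of capacity, with a narrow window of useful thresholds, is found for diluted ternary \cite{BDA} and layered binary \cite{BM} networks. The chaos discussed in \cite{BSV,BSVZ} is a separation of nearby microscopic configurations, not a motion of the overlap. Oscillating overlaps have been obtained by adding dynamical thresholds \cite{HU}, higher-order couplings \cite{WPR}, non-monotonic units \cite{BV} or couplings between different patterns \cite{MT}.

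We ask here what kind of attractor the network of \cite{TE} has when it is tuned to its optimal performance. At low activity the answer involves oscillations, although none of the above ingredients is present. A larger overlap means more active neurons, hence more crosstalk, which lowers the overlap. This feedback is weak, but near the optimum the overlap and the noise are both almost marginal, so that it controls the dynamics. For small $a$ and every $c$, we prove that it fixes the storage capacity (Theorem \ref{cap}), produces a phase of oscillating retrieval (Theorem \ref{osc}), and turns the most informative state into a weakly damped focus (Theorem \ref{inf}). The last theorem also proves, for small $a$, the gain of information with dilution. We know of no earlier description of this instability in these networks.

Section 2 defines the model, and Section 3 derives its recursion relations. The three theorems are stated and proved in Section 4. Their scope is discussed in Section 5.

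\section{The Model}

Each layer $t=1,2,\dots$ has $N$ neurons $\sigma_i^t\in\{-1,0,1\}$ and $p=\lfloor\alpha cN\rfloor$ patterns. The entries $\xi_i^{\mu,t}$ are independent, equal to $\pm1$ with probability $a/2$ each and to $0$ otherwise. The couplings are
\begin{equation}
J_{ij}^t=\frac{c_{ij}^t}{acN}\sum_{\mu=1}^p\xi_i^{\mu,t+1}\xi_j^{\mu,t},
\end{equation}
with independent $c_{ij}^t\in\{0,1\}$ of mean $c$. We work at zero temperature with a constant threshold $\theta\ge0$:
\begin{equation}
\sigma_i^{t+1}=F\Big(\sum_jJ_{ij}^t\sigma_j^t\Big),\qquad
F(h)={\rm sign}(h)\,{\bf 1}\{|h|>\theta\}.
\end{equation}
The overlaps are $M_\mu^t=(aN)^{-1}\sum_i\xi_i^{\mu,t}\sigma_i^t$. We write $m^t$ and $q^t$ for the large-$N$ limits of $M_1^t$ and of the activity $N^{-1}\sum_i(\sigma_i^t)^2$.

On the first layer the pairs $(\xi_i^{1,1},\sigma_i^1)$ are independent, identically distributed, and independent of all other patterns and of the connections. Any $(m^1,q^1)$ with $0<m^1<1$ and $am^1<q^1<1$ can be obtained in this way. We call such a pair an {\it input}.

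Let $c_+$ and $c_-$ be the probabilities that a neuron on an active site of pattern $1$ has the right and the wrong sign, and put $n=c_++c_-$. Let $s$ be the probability that a neuron on an inactive site is non-zero, so that $q=an+(1-a)s$. As in \cite{TE}, the information content is $i=\alpha I$, where
\begin{equation}\label{I}
I=H(q)-(1-a)H(s)+a\,[c_+\ln c_++c_-\ln c_-+(1-n)\ln(1-n)]
\end{equation}
and $H(x)=-x\ln(x/2)-(1-x)\ln(1-x)$.

\section{Recursion Relations}

Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function, and write $\varphi_x=\varphi(x)$. The variance of the local field is $\Delta^2=\alpha(1-c)q+\Delta_0^2$, where $\Delta_0^2$ is the limit of $a\sum_{\mu>1}M_\mu^2$. Put
\begin{gather}
r=\frac m\Delta,\qquad w=\frac\theta\Delta,\qquad u=r-w,\qquad v=r+w,\nonumber\\
\chi=\frac{a(\varphi_u+\varphi_v)+2(1-a)\varphi_w}{\Delta}.
\end{gather}
With primes for the next layer, the recursion is
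\begin{gather}
m'=\Phi(u)-\Phi(-v),\qquad q'=a[\Phi(u)+\Phi(-v)]+2(1-a)\Phi(-w),\label{mq}\\
\Delta_0'^2=\alpha cq'+\chi^2\Delta_0^2,\label{D0}
\end{gather}
starting from $\Delta_0^2=\alpha cq^1$. Also $c_+'=\Phi(u)$, $c_-'=\Phi(-v)$ and $s'=2\Phi(-w)$.

In Eq.~(20) of \cite{TE}, the first term of (\ref{D0}) is printed without the factor $c$ and with the activity of the previous layer. Since stability depends on such details, we derive (\ref{D0}) from the model.

\begin{prop}\label{lim}
For $0<c\le1$, any input and any fixed layer, the overlap, the activity and $a\sum_{\mu>1}M_\mu^2$ converge in probability, as $N\to\infty$, to the values given by (\ref{mq}) and (\ref{D0}).
\end{prop}

\begin{pf}
Let $M=(M_\mu)_{\mu>1}$, and add $\|M\|_\infty\to0$ to the induction hypothesis. Condition on the layers up to $t$. With probability tending to one, the pattern matrix of layer $t$ has operator norm $O(\sqrt N)$, and $\sum_\mu(\xi_j^{\mu,t})^2\sim ap$ uniformly in $j$. The sites of the next layer are conditionally independent and identically distributed. At one of them the field is
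\[
h=\sum_\mu\xi^\mu x_\mu,\qquad x_\mu=M_\mu+y_\mu,\qquad
y_\mu=\frac1{acN}\sum_j(c_j-c)\,\xi_j^{\mu,t}\sigma_j^t .
\]
Hoeffding's inequality gives $\max_\mu|y_\mu|\to0$. The covariance $\Gamma$ of $y=(y_\mu)_{\mu>1}$ satisfies $\|\Gamma\|=O(1/N)$ and $a\,{\rm tr}\,\Gamma\to\alpha(1-c)q$. Moreover $|y|^2$ is a quadratic form of norm $O(1/N)$ in $N$ bounded independent centred variables. Hence $|y|^2$ and $M\cdot y$ have variance $O(1/N)$, and $a|M+y|^2\to\Delta^2$. By Lindeberg's theorem $(\xi^1,h)$ converges in law to $(\xi^1,\xi^1m+\Delta G)$, with $G$ standard Gaussian. The law of large numbers gives (\ref{mq}).

The conditional mean of $M'_\mu$ is $B_\mu=\mathbb E[\xi^\mu F(h)]/a$. We claim that $|B-\chi M|\to0$. For a bounded function $g$ with two bounded derivatives, Taylor's formula gives
\[
\mathbb E[\xi^\mu g(h)]/a=M_\mu\,\mathbb Eg'(h)+\mathbb E[y_\mu g'(h)]+O(\mathbb Ex_\mu^2).
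\]
As a vector indexed by $\mu>1$, the second term has norm at most $\|\Gamma\|^{1/2}\|g'\|_\infty$. The third has vanishing norm, because $\max\mathbb Ex_\mu^2\to0$ and $\sum\mathbb Ex_\mu^2=O(1)$. Also $\mathbb Eg'(h)\to\mathbb E[G\,g(\xi^1m+\Delta G)]/\Delta$, and the last expression equals $\chi$ when $g=F$. By Bessel's inequality,
\[
\sum_\mu\big(\mathbb E[\xi^\mu(F-g)(h)]\big)^2\le a\,\mathbb E(F-g)^2(h).
\]
Approximating $F$ by $g$ in $L^2$ of the limiting law proves the claim.

Finally, $M'-B$ is an average of $N$ independent centred vectors with bounded entries and covariance of bounded norm. Therefore $\|M'-B\|_\infty\to0$, and both $|M'-B|^2$ and $B\cdot(M'-B)$ have variance $O(1/N)$. Since $a\,\mathbb E|M'-B|^2\to\alpha cq'$, Eq.~(\ref{D0}) follows. This last argument with $B=0$ starts the induction. \qed
\end{pf}

It is convenient to use the inherited noise $Z=\Delta^2-\alpha q$, which vanishes on the input layer. Then (\ref{D0}) becomes
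\begin{equation}\label{Z}
Z'=\chi^2[c\Delta^2+(1-c)Z],\qquad \Delta'^2=\alpha q'+Z' .
\end{equation}
We include $c=0$, with $Z\equiv0$. The recursion is then that of the extremely diluted recurrent network \cite{Ye,BSVZ,BDA}.

\section{Dynamics and stationary states}

A {\it retrieval state} is a fixed point with $m>0$, taken together with its parameters $(\alpha,\theta)$. It is {\it stable} if all its multipliers have modulus less than one, and {\it weakly stable} if none has modulus greater than one.

Following an idea used for binary units in \cite{Gr}, we label these states by $(u,w)$. This pair determines $m$ and $q$ through (\ref{mq}), and then
\begin{equation}\label{stat}
\Delta=\frac mr,\quad\theta=w\Delta,\quad
\zeta:=\frac Z{\Delta^2}=\frac{c\chi^2}{1-\kappa},\quad
\alpha=\frac{(1-\zeta)\Delta^2}q=\frac{(1-\zeta)m\rho}{ar^2}.
\end{equation}
Here $\kappa=(1-c)\chi^2$ and $\rho=am/q\le1$. The only restrictions are $r>0$, $w\ge0$ and, if $c>0$, $\chi<1$.

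Let $\ell=\ln\Delta$, and let $z$ be $Z$ divided by the stationary value of $\Delta^2$. The linearized recursion is
\begin{align}
dm'&=A\,dm-b\,d\ell,\nonumber\\
d\ell'&=(1-\zeta)[C\,dm+(E-K)\,d\ell]+dz'/2,\label{lin}\\
dz'&=2\zeta\,d\ln\chi+2c\chi^2d\ell+\kappa\,dz,\nonumber
\end{align}
where
\begin{gather}
A=\frac{\varphi_u+\varphi_v}\Delta,\qquad b=u\varphi_u+v\varphi_v,\qquad
C=\frac{a(\varphi_u-\varphi_v)}{2q\Delta},\nonumber\\
E=\frac{(1-a)w\varphi_w}q,\qquad K=\frac{a(u\varphi_u-v\varphi_v)}{2q}.
\end{gather}
Thus $A$ is the gain of the overlap at frozen noise, and $E$ is the gain of the noise through the inactive sites. For $c=0$ the $(m,\ell)$ block has trace $A+E-K$ and determinant
\begin{equation}\label{det}
AE+\frac{2aw\varphi_u\varphi_v}{q\Delta}
=\frac w{q\Delta}\big[(1-a)\varphi_w(\varphi_u+\varphi_v)+2a\varphi_u\varphi_v\big].
\end{equation}
We denote by $\lambda_3$ the multiplier associated with $z$, and describe the other two by
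\[
\delta=\lambda_1\lambda_2,\qquad\eta=(1-\lambda_1)(1-\lambda_2).
\]
All limits $a\to0$ below are uniform in $c\in[0,1]$, and
\[
L=\ln(1/a),\qquad\omega=\Big(\frac{\ln L}{8L}\Big)^{1/4}.
\]

\subsection{The storage capacity}

Let $\alpha^*$ be the supremum of the loads of the stable retrieval states, over all thresholds.

\begin{thm}\label{cap}
For all sufficiently small $a$ and all $c\in[0,1]$, exactly one weakly stable retrieval state has load $\alpha\ge\alpha^*$. Its load is $\alpha^*$, and it has a double multiplier $1$ with a single eigenvector. As $a\to0$,
\[
\alpha^*=\frac1{a\,[\sqrt{2L}+\sqrt{\ln L}+o(1)]^2},
\]
and this state has threshold $\theta^*=1-(2+o(1))\omega^2$ and gain $A=1+(1+o(1))\omega$.
\end{thm}

Since $A>1$, the stable states closest to capacity would be unstable at frozen noise. They are held in place by the response of the crosstalk to the overlap.

We first locate all states of high load. A function of $(u,w)$ is called {\it negligible} if it is $O(a)$ together with its first and second derivatives.

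\begin{lem}\label{loc}
(a) For small $a$, the retrieval states with $a\alpha\ge1/(3L)$ form a compact set.

(b) If $a\to0$ along retrieval states with $\liminf2La\alpha\ge1$, then $\rho\to1$ and
\begin{equation}\label{sp}
u\to\infty,\qquad u=o(w),\qquad w^2\sim2L.
\end{equation}

(c) Under (\ref{sp}), the numbers $A,E,K$ are of size $a^{o(1)}$, $K\to0$, and $\lambda_3$ is negligible. Up to negligible terms,
\begin{equation}\label{red}
\delta=AE,\qquad\eta=(1-A)(1-E)+K,\qquad K=\frac{\rho Au}{2r},
\end{equation}
and
\begin{equation}\label{der}
\begin{aligned}
\partial_u\ln A&=-u+(1-A)/r,&\partial_w\ln A&=1/r,\\
\partial_u\ln E&=-\rho A/r,&\partial_w\ln E&=-w+(1+2E)/w,\\
\partial_u\ln K&=-u+1/u-\rho A/r,\quad&\partial_w\ln K&=2E/w,\\
\partial_u\ln\alpha&=[(2-\rho)A-2]/r,&\partial_w\ln\alpha&=2(E-1+u/r)/w.
\end{aligned}
\end{equation}
Weak stability is then equivalent to $\delta\le1$, $\eta\ge0$, and stability to the strict inequalities.
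\end{lem}

\begin{pf}
The number $\Delta=m/r$ is the mean of $\varphi(x-w)+\varphi(x+w)$ over $0\le x\le r$, so $\Delta<1$. Suppose $a\alpha\ge1/(3L)$. Then (\ref{stat}) gives $r^2\le3L$ and $q\le3aL$. Since $q\ge2(1-a)\Phi(-w)$, we get $w^2\ge(2-o(1))L$. If $u\le0$, then $\Delta\le2\varphi_u$ and
\[
a\alpha\le4\varphi_u^2/\Phi(u)\le4(1+|u|)\varphi_u .
\]
Hence $u\ge-O(\sqrt{\ln L})$ in all cases, and $r^2\ge(2-o(1))L$. Also $\Delta\ge a\alpha r\ge1/L$, so $\chi\to0$. The set is therefore bounded and stays away from $r=0$ and $\chi=1$, which proves (a).

In (b), the inequality $a\alpha\le m\rho/r^2$ forces $m\to1$, $\rho\to1$ and $r^2\sim2L$. As $m\le\Phi(u)$, we have $u\to\infty$, and (\ref{sp}) follows.

Under (\ref{sp}), $\varphi_u$ and $\Delta$ are of size $a^{o(1)}$. The quantities $\varphi_w$, $q$ and $\chi$ are of size $a^{1+o(1)}$, and $\varphi_v=a^{4+o(1)}$. Each differentiation costs at most a factor $a^{-o(1)}$. So $\zeta$, the third row of (\ref{lin}) and all terms containing $\varphi_v$ or $\Phi(-v)$ are $O(a^{2-o(1)})$, with their derivatives. To this accuracy the characteristic polynomial is $\lambda[\lambda^2-(A+E-K)\lambda+AE]$. Its derivative at $0$ has size $a^{o(1)}$, so the small root is simple and negligible. Dividing it out gives (\ref{red}). Differentiation with $m=\Phi(u)$ and $q=am+2(1-a)\Phi(-w)$ gives (\ref{der}). Finally $K\le u\varphi_u/(2m)\to0$, and the stability criteria hold because $\lambda_1+\lambda_2>0$ and $\delta>0$. \qed
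\end{pf}

Define $w_0>1$ and $u_0>0$ by $w_0\varphi(w_0)=a$ and $w_0\varphi(u_0)=1$. Then
\[
w_0=\sqrt{2L}+o(1),\qquad u_0=\sqrt{\ln L}+o(1),\qquad u_0/(2w_0)\sim\omega^2 .
\]
Put $u=u_0-x/u_0$ and $w=w_0-y/w_0$. On bounded sets of $(x,y)$,
\begin{equation}\label{box}
A\to e^x,\qquad E\to e^y,\qquad K/\omega^2\to e^x\qquad\mbox{in }C^2 .
\end{equation}
On such sets $1-m=O(1/(uw))$ and $1-\rho\sim2E/w^2$, so that
\begin{equation}\label{val}
(a\alpha)^{-1/2}=w_0+u_0+o(1),\qquad\theta=1-(2+o(1))\omega^2 .
\end{equation}
Conversely, if (\ref{sp}) holds and $\rho,A,E\to1$, then $w\varphi_w\sim a$ and $w\varphi_u\to1$. Hence $x,y\to0$.

\begin{pf*}{Proof of Theorem \ref{cap}.}
The state $x=y=-1$ is stable and has $2La\alpha\to1$. By Lemma \ref{loc}, the load attains a maximum on the weakly stable states, and every maximizer satisfies (\ref{sp}) with $\rho\to1$. The inequalities $AE\le1+o(1)$ and $(A-1)(1-E)\le o(1)$ imply $A,E\le1+o(1)$. In particular $\partial_u\ln\alpha<0$, so a maximizer has $\delta=1$ or $\eta=0$.

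Suppose that $\delta=1$ and $\eta>0$. Then $A,E\to1$. By (\ref{der}), along the curve $\delta=1$ we have $dw/du\sim-u/w$ and $d\ln\alpha/du\sim-1/r$. This excludes a maximum. Hence $\eta=0$.

Now $(A-1)(1-E)=K+O(a)$. Both factors have size $a^{o(1)}$, and they have the same sign. Substitution in (\ref{der}) gives
\[
\partial_w\eta=(E-1)A/r+(1-A)E\,(w-3/w)+O(a^{1-o(1)}).
\]
If $A<1<E$, raising $w$ raises $\eta$ and $\alpha$ and lowers $\delta$, which is impossible at a maximizer. Thus $E<1<A$. Then $A\to1$ and $K\sim u/(2r)$, so $1-E\gg u/r$ and $\partial_w\ln\alpha<0$. Lowering $w$ now raises both $\eta$ and $\alpha$, which is impossible unless $\delta=1$. Every maximizer therefore satisfies
\begin{equation}\label{res}
\delta=1,\qquad\eta=0,\qquad A>1 .
\end{equation}
It also has $A,E\to1$, and so $x,y\to0$.

By (\ref{box}), the set $\delta=1$ in $|x|\le1$, $|y|\le2$ is a graph converging in $C^2$ to $y=-x$. Along it $A$ increases, and $\eta\to2-2\cosh x$ in $C^2$. Thus $\eta$ is strictly concave and negative at both ends. Where $A=1$ we have $\eta=K+O(a)>0$. So (\ref{res}) has exactly one solution on the graph, and it is the end of an arc on which $\delta=1$ and $\eta>0$. Points of this arc become stable when $w$ is raised slightly. The maximal load is therefore $\alpha^*$.

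At this state $(A-1)^2\sim K\sim\omega^2$, and (\ref{val}) gives the remaining asymptotics. Condition (\ref{res}) means $\lambda_1=\lambda_2=1$. An eigenvector for this multiplier with $dm=0$ would have $d\ell=0$ by the first row of (\ref{lin}), and then $dz=0$ by the third. Hence there is a single eigenvector, and it has $dm\ne0$. \qed
\end{pf*}

\subsection{Oscillating retrieval}

We turn to the time evolution on the unstable side of the arc just found.

\begin{thm}\label{osc}
There are $a_0>0$ and, for each $0<a\le0.03$, a number $c_0(a)>0$ with the following property. Assume either
\begin{center}
(i) $0<a\le a_0$ and $0\le c\le1$,\quad or\quad (ii) $0<a\le0.03$ and $0\le c\le c_0(a)$.
\end{center}
Then there are an open interval $\Theta$ of thresholds and a smooth function $\alpha_1(\theta)$ on it such that, locally uniformly in $\theta\in\Theta$:

(a) For $\alpha$ slightly above $\alpha_1(\theta)$ there is a stable retrieval state.

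(b) For $\alpha$ slightly below $\alpha_1(\theta)$ there is an attracting invariant circle in $m>0$, with diameter of order $\sqrt{\alpha_1-\alpha}$. It attracts a non-empty open set of inputs, and for these $0<\liminf m^t<\limsup m^t$.

In case (i) one has in addition:

(c) The optimal point $(\theta^*,\alpha^*)$ is an end point of the graph of $\alpha_1$. For $\alpha$ slightly below $\alpha_1(\theta)$, no retrieval state is even weakly stable.

(d) Every sufficiently small positive number is the rotation number of one of these circles. Hence overlaps of every sufficiently large period occur, and so do quasi-periodic overlaps.
\end{thm}

We use the Neimark--Sacker theorem in the following form \cite{Io,Ku}. Let a fixed point of a smooth family of maps have multipliers $e^{\pm{\rm i}\psi}$, $0<\psi<\pi/2$, which cross the unit circle at non-zero speed, the other multipliers being inside it. Suppose that the normal form $\nu\mapsto e^{{\rm i}\psi}\nu(1+\gamma|\nu|^2)+O(|\nu|^4)$ on the centre manifold has ${\rm Re}\,\gamma<0$. Then a $C^2$ invariant circle appears on the unstable side, with the square-root law for its diameter. It attracts a neighbourhood that does not depend on the parameter, except for the local stable manifold of the fixed point. It depends continuously on further parameters, and its rotation number tends to $\psi/2\pi$ at the bifurcation.

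Where $A\ne1$, the stationary equation for $m$ can be solved in terms of $(\theta,\ell)$, so these are local coordinates for the retrieval states. A dot will denote $\partial/\partial\ell$ at fixed $\theta$. A change of load adds $\frac12(1-\zeta)\,d\ln\alpha$ to the second row of (\ref{lin}). The first row and Cramer's rule give
\begin{equation}\label{dot}
\dot m=\frac b{A-1},\qquad
\frac{\dot\alpha}\alpha=-\frac{2(1-\lambda_3)\,\eta}{(A-1)(1-\kappa)(1-\zeta)} .
\end{equation}
The next lemma is the usual sign condition of the Bogdanov--Takens bifurcation \cite{Ku,BRS}, written in terms of stationary states alone.

\begin{lem}\label{BT}
Let a retrieval state satisfy (\ref{res}), $b>0$, $\chi<1$, $|\lambda_3|<1$ and
\begin{equation}\label{sign}
\dot\delta>0,\qquad\dot\eta>0 .
\end{equation}
Then the Neimark--Sacker theorem applies, with $\alpha$ as parameter, at every sufficiently close state with $\delta=1$ and $\eta>0$. The circle appears on the side of smaller $\alpha$.
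\end{lem}

\begin{pf}
At such a state $\dot\alpha<0$ by (\ref{dot}), and $\dot\delta>0$. This gives the crossing and its direction. It remains to find the sign of ${\rm Re}\,\gamma$.

Take a parameter-dependent centre manifold at the resonant state. As shown above, the double multiplier has a single eigenvector, with $dm\ne0$. Two consecutive values of $x_t=m^t$ are therefore coordinates on this manifold. By the implicit function theorem the dynamics can be written as
\[
x_{t+1}-2x_t+x_{t-1}=f(x_t,y_t;\alpha,\theta),\qquad y_t=(x_{t+1}-x_{t-1})/2 .
\]
At a fixed point, $\delta=(2+f_y)/(2-f_y)$ and $\eta=-2f_x/(2-f_y)$. At the resonance $f_x=f_y=0$ and $\dot\alpha=0$, so $\dot\delta=f_{xy}\dot m$ and $\dot\eta=-f_{xx}\dot m$. Thus (\ref{sign}) implies $f_{xx}f_{xy}<0$.

At a nearby state with multipliers $e^{\pm{\rm i}\psi}$, shift the origin to the fixed point and expand
\[
f=(2\cos\psi-2)x+f_{20}x^2+f_{11}xy+f_{02}y^2+\dots
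\]
Insert $x=\nu+\bar\nu+h_2\nu^2+\bar h_2\bar\nu^2+h_0|\nu|^2+\dots$, and let $S=\sin\psi$, $S_2=\sin2\psi$. The quadratic terms give
\[
h_0=\frac{f_{20}+f_{02}S^2}{1-\cos\psi},\qquad
h_2=\frac{f_{20}+{\rm i}f_{11}S-f_{02}S^2}{2\cos2\psi-2\cos\psi}.
\]
The coefficient of $\nu^2\bar\nu$ gives
\[
2{\rm i}S\gamma=2f_{20}(h_0+h_2)+{\rm i}f_{11}[Sh_0+(S_2-S)h_2]+2f_{02}SS_2h_2+R,
\]
where the cubic terms of $f$ contribute $R$, with ${\rm Im}\,R=O(\psi)$. Taking imaginary parts,
\[
2S\,{\rm Re}\,\gamma=\Big(-\frac23+2-\frac13\Big)\frac{f_{20}f_{11}}\psi+O(\psi).
\]
At the resonance $\psi\to0$ and $f_{20}f_{11}$ has a negative limit. Hence ${\rm Re}\,\gamma<0$ nearby. \qed
\end{pf}

\begin{pf*}{Proof of Theorem \ref{osc}, case (i).}
At the state of Theorem \ref{cap} we have $\dot w=-w$ and $\dot u=\dot m/\Delta-u\sim u/\omega$. By (\ref{der}),
\[
\dot A\sim-u^2/\omega,\qquad\dot E\sim w^2,\qquad\dot K=O(\omega u^2).
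\]
Hence $\dot\delta\sim w^2$ and $\dot\eta\sim\omega w^2$, and Lemma \ref{BT} applies. Near its end point, the arc $\delta=1$, $\eta>0$ is a graph $\ell=\ell_1(\theta)$ over an interval $\Theta$ ending at $\theta^*$. Let $\alpha_1(\theta)$ be the load on it. This gives (a) and the circle in (b). The circle contains no fixed point, since $\eta\neq0$ makes the fixed point locally unique. As consecutive overlaps are coordinates, $m^t$ cannot converge along an orbit attracted to the circle.

We must still reach the circle from an input, that is, from $Z=0$. Take $\alpha=\alpha_1(\theta)$, and let $P$ and $\tilde z$ be the deviations of $(m,\ell)$ and $z$ from the fixed point. Within distance $a^{1/2}$, the estimates in the proof of Lemma \ref{loc} show that $\partial P'/\partial P$, its inverse and the second derivatives of the map are $O(a^{-o(1)})$. All other first derivatives are $O(a^{2-o(1)})$. For $|P_{t+1}|,|\tilde z_t|\le a$, the equations of an orbit that starts at $Z=0$ can therefore be written as
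\[
P_t=\mathcal G(P_{t+1},\tilde z_t),\qquad\tilde z_{t+1}=\mathcal H(P_t,\tilde z_t),\qquad\tilde z_1=-\zeta .
\]
In the norm $\sup_{t\ge1}a^{-t}\max(|P_t|,|\tilde z_t|)$, the right-hand sides map the unit ball into itself with Lipschitz constant $O(a^{1-o(1)})$. So some orbit starting at $Z=0$ converges to the fixed point. It starts at an input, because $1-m$ and $1-\rho$ are much larger than $a$.

The same bounds show that the cone $|d\tilde z|\le|dP|$ is invariant and that its non-zero vectors stay non-zero. Thus the map from inputs to any later layer has rank two along this orbit. For nearby $\alpha$, a two-dimensional surface of orbits issued from inputs enters the neighbourhood of the Neimark--Sacker theorem. The local stable manifold is only a curve, so an open set of these inputs avoids it. This proves (b).

For (c), choose a rectangle in $(\theta,\ell)$ around the optimal state on which $A>1$ and (\ref{sign}) holds. By compactness and the uniqueness in Theorem \ref{cap}, there is $\alpha_2<\alpha^*$ such that all weakly stable states with $\alpha>\alpha_2$ lie in this rectangle. Shorten $\Theta$ so that $\alpha_1>\alpha_2$ on it. A weakly stable state in the rectangle with $\theta\in\Theta$ has $\ell\le\ell_1(\theta)$, and $\eta\ge0$ on $[\ell,\ell_1(\theta)]$. By (\ref{dot}) its load is at least $\alpha_1(\theta)$. So there is no weakly stable retrieval state for $\alpha_2<\alpha<\alpha_1(\theta)$.

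For (d), note that $\psi(\theta)>0$ tends to $0$ at $\theta^*$. Given a small $\varrho>0$, choose a compact interval in $\Theta$ at whose ends $\psi/2\pi$ lies on opposite sides of $\varrho$. Along $\alpha=\alpha_1(\theta)-\epsilon$, with $\epsilon$ small, the rotation number is continuous and so takes the value $\varrho$. For $\varrho=1/j$ there is an orbit of least period $j$. For irrational $\varrho$ the motion is quasi-periodic by Denjoy's theorem. \qed
\end{pf*}

\begin{pf*}{Proof of Theorem \ref{osc}, case (ii).}
Let $c=0$, so that $\delta$ is exactly (\ref{det}). Consider $w\ge5/2$, $u\ge0$, and put
\[
\varepsilon=\frac{\varphi_v}{\varphi_u}=e^{-2wr},\quad
\tilde u=\frac{u+v\varepsilon}{1+\varepsilon},\quad
\tilde\rho=\rho\,\frac{1-\varepsilon}{1+\varepsilon},\quad
k=\Big(\frac{\tilde\rho\tilde u}{2r}\Big)^{1/2}.
\]
Here $v^2\varepsilon\le4r^2e^{-5r}<10^{-4}$. We have $b=A\Delta\tilde u$ and $bC=A^2k^2$, whence
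\begin{equation}\label{eta}
\eta=A\,[k^2-(1-1/A)^2]\qquad\mbox{when }\delta=1 .
\end{equation}

We first find a resonance. For $u\le1/4$ we have $A\ge\frac52\varphi(\frac14)/\Phi(\frac14)>1.6$. Moreover $A\to0$ as $u\to\infty$, and $\partial_u\ln A=-\tilde u-(A-1)/r$ is negative where $A\ge1$. So the set $A\ge1$ is a strip $0\le u\le u_1(w)$, with $u_1$ continuous. On its side $w=5/2$,
\[
\delta\ge E\ge\frac{w\varphi_w}{a/(1-a)+2\Phi(-w)}\ge\frac{0.0438}{0.0310+0.0125}>1 .
\]
As $w\to\infty$ in the strip, $\delta\to0$, because $A=O(w)$ and $q\ge a/2$. Hence a compact connected subset of $\{\delta=1\}$ joins the sides $A=1$ and $u=0$. By (\ref{eta}), $\eta>0$ on the first of these sides. On the second $k^2\le\varepsilon$ and $A>1.6$, so $\eta<0$. Thus there is a solution of (\ref{res}) that is a limit of states with $\delta=1$, $\eta>0$.

At this solution $k=1-1/A\le1-E$. Since $1-\rho\le2E/w^2+4\Phi(-5)$, we have $\tilde\rho\ge0.67$. If $u\ge w/3$, then $r\le4u$ and $u\ge5/6$. This would give $k^2\ge0.67/8$ and $A>1.4$, whereas
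\[
A\le4(1+\varepsilon)u\varphi_u/m\le4\times0.243/0.79<1.3 .
\]
So $u<w/3$, and then $k<0.36$ and $A<1.6$. The last bound forces $u>1/4$, so that $k^2\ge1/(12r)$. Also $\chi\le A(a+2e^{-4w^2/9})<1$, and therefore $\lambda_3=\chi^2<1$.

We now check (\ref{sign}). Put $g=\dot m/\Delta=\tilde u/k=(2r\tilde u/\tilde\rho)^{1/2}$. Then $u<g\le1.16w$, and $\dot u=g-u$, $\dot v=g-v$, $\dot w=-w$. Since $\dot\alpha=0$, we have $\dot q=2q$. The logarithmic derivatives of $\varphi_w$, $\varphi_u$, $\varphi_v$ are $w^2$, $-X$, $Y$, where
\[
0<X=u(g-u)\le0.28w^2,\qquad w^2\le Y=v(v-g)\le v^2 .
\]
That of $w/(q\Delta)$ is $-4$. Applying this to the three positive terms of (\ref{det}) gives
\[
\dot\delta\ge w^2-X-4\ge1/2 .
\]
Write $K=K_u-K_v$, with $K_x=ax\varphi_x/(2q)$. Then $K_u\le Ak^2/(1-\varepsilon)\le(A-1)/2$ and $K_v\le A\varepsilon$. Consequently
\begin{gather*}
\dot A\le-A(1+X)+2Av^2\varepsilon,\qquad\dot E=(w^2-3)E,\\
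-\dot K\le(A-1)(1+X/2)+Av^2\varepsilon .
\end{gather*}
As $\eta=1+\delta-A-E+K$, it follows that
\[
\dot\eta\ge(w^2-3)(1-E)-3Av^2\varepsilon\ge\frac3{\sqrt{12r}}-20r^2e^{-5r}>0 .
\]

Lemma \ref{BT} now supplies a Neimark--Sacker point at $c=0$. Its defining inequalities are strict and the map (\ref{mq}), (\ref{Z}) is smooth in $c$, so it persists for nearby $\theta$ and small $c>0$. At $c=0$ the fixed point is itself an input. For small $c$, the neighbourhood in the Neimark--Sacker theorem therefore contains an open set of inputs off the stable curve. This proves (a) and (b). \qed
\end{pf*}

As an illustration, not used in the proofs, an approximate solution of (\ref{res}) for $a=0.03$ and $c=0$ is $u\simeq0.73$, $w\simeq2.84$. It corresponds to $\theta\simeq0.61$, $\alpha\simeq1.7$ and $m\simeq0.77$.

\subsection{The information content}

Let $i_{\max}(c)$ be the supremum of $i$ over all retrieval states, stable or not, with the load and the threshold both free.

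\begin{thm}\label{inf}
For all sufficiently small $a$ and all $c\in[0,1]$, this supremum is attained and every maximizer is stable. As $a\to0$, the leading multipliers of a maximizer are
\[
\lambda_{1,2}=\exp\big[-(1+o(1))\,\omega^2\pm{\rm i}\,(1+o(1))\,\omega\big],
\]
and $i_{\max}=\frac12-(2+o(1))\,\omega^2$. Uniformly in $0\le c<c'\le1$,
\[
\ln\frac{i_{\max}(c)}{i_{\max}(c')}=(9+o(1))\,a^2(c'-c).
\]
In particular, $i_{\max}$ increases strictly with dilution when $a$ is small.
\end{thm}

\begin{pf}
The mutual information is at most the entropy of a pattern entry, so $I\le aL+O(a)$. Under (\ref{sp}) with $\rho\to1$, Eq.~(\ref{I}) gives $I=anL+O(a)$. Hence the state $x=y=0$ has $i\to1/2$. By Lemma \ref{loc} a maximizer exists, satisfies (\ref{sp}) with $\rho\to1$, and is a critical point of $i(u,w)$. From (\ref{I}),
\[
\frac{\partial I}{\partial c_\pm}=a\ln\frac{2(1-q)c_\pm}{q(1-n)},\qquad
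\frac{\partial I}{\partial s}=(1-a)\ln\frac{(1-q)s}{q(1-s)} .
\]
The terms coming from $c_-$ are negligible. Apart from them,
\[
\partial_u\ln I=\frac Ar\Big[1+O\Big(\frac{u^2}{w^2}\Big)\Big],\qquad
\partial_w\ln I=\frac Ew\,O\Big(\frac{\ln(q/s)}L\Big).
\]
With (\ref{der}), the equations for a critical point become
\[
A\Big[3-\rho+O\Big(\frac{u^2}{w^2}\Big)\Big]=2,\qquad
E\Big[1+O\Big(\frac{\ln(q/s)}L\Big)\Big]=1-\frac ur .
\]
Since $\ln(q/s)=o(L)$, they give $A,E\to1$, and hence $x,y\to0$. Now $s/q\sim1-\rho\sim1/L$, and both error terms are $O(\omega^4)$. Therefore
\[
A=1+O(\omega^4),\qquad E=1-(2+o(1))\,\omega^2,\qquad K\sim\omega^2 .
\]
By (\ref{red}), $\delta=1-(2+o(1))\omega^2$ and $\eta\sim\omega^2$. The discriminant of the quadratic equation for $\lambda_{1,2}$ is
\[
(1-\delta)^2-2\eta(1+\delta)+\eta^2\sim-4\omega^2 .
\]
This gives the multipliers. The value of $i_{\max}$ follows from (\ref{val}) and $I=aL[1+O(1/(uw))]$.

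At fixed $(u,w)$, neither $I$ nor $\chi$ depends on $c$, and (\ref{stat}) gives
\[
i(u,w;c)=\frac{i(u,w;0)}{1+c\chi^2/(1-\chi^2)} .
\]
At every maximizer $\chi=aA+2Eq/\theta\sim3a$. Evaluating $i(\cdot\,;c')$ at a maximizer for $c$ bounds the logarithm in the theorem from above. Evaluating $i(\cdot\,;c)$ at a maximizer for $c'$ bounds it from below. Both bounds equal $(9+o(1))a^2(c'-c)$. \qed
\end{pf}

\section{Summary and conclusions}

At low activity, both measures of optimal performance bring the three-state layered network to the edge of an oscillatory instability, for any dilution. The most informative state relaxes with a period of about $2\pi/\omega$ layers and a damping length of about $\omega^{-2}$ layers. The number of oscillations per damping length thus diverges, although very slowly, as $a\to0$. The largest stable load is reached where the oscillatory boundary meets the saddle-node boundary. Next to it the network retrieves in a region where a diagram of stable stationary states shows no retrieval, and it becomes stationary when the load is increased.

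The silent state is essential. For $\theta=0$ the activity is constant and $C=E=K=0$. The non-zero multipliers of (\ref{lin}) are then those of a $2\times2$ matrix with off-diagonal entries $-b$ and $-\zeta ab/(\chi\Delta^2)$. These entries have a non-negative product, so the multipliers are real.

The results have definite limits. The constants $a_0$ and $c_0(a)$ are not explicit, and we give no lower bound on the width of the oscillating phase or on its basin of attraction. The activity $a=0.5$ used in \cite{TE} is outside our range, so the low-threshold instabilities seen there are not explained by these theorems. Finally, $\alpha^*$ refers to stationary states. We have not excluded non-stationary attractors at higher loads, and it remains open whether the circles break up into chaotic motion of the overlap.

\end{document}
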